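# Localization Costs No More than Verification: Adaptive Compressive Sensing under Submodular Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the signal-to-noise ratio at which adaptive compressive measurements can exactly recover a cluster $C$ satisfying $F(C)\le\rho$, for every integer-valued submodular function $F$ and every $\rho$. This covers small cuts in graphs, directed graphs and hypergraphs, small vertex boundaries, and hierarchical sparsity. With sensing budget $m$, the threshold is $1/(\Delta\sqrt m)$, where $\Delta$ is the smallest distance from the indicator of a feasible cluster to the convex hull of the others. Equivalently, finding the cluster takes about as much energy as checking a guess, each in the worst case. For undirected graphs we give the threshold in closed form and attain it in polynomial time.

## 1 Introduction

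Let $V$ be a set of $n\ge2$ vertices, of which an unknown subset $C^\star$ is activated. The signal $x=\mu\mathbf 1_{C^\star}$ is observed through

$$y_i=a_i^Tx+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\qquad \sum_i\|a_i\|^2\le m .$$

The noise variables are independent, $\mu$ and $\sigma$ are known, and each $a_i$ may depend on the earlier observations.

Without structure, recovery requires a signal-to-noise ratio (SNR) $\mu/\sigma$ of order $\sqrt{n/m}$, and this suffices up to logarithms [2, 3, 4]. Structure can lower the threshold polynomially. This has been shown class by class: for contiguous blocks [5], rooted subtrees [6], and intervals, stars and submatrices [7].

Krishnamurthy, Sharpnack and Singh [1] considered clusters with at most $\rho$ boundary edges in an arbitrary graph. They showed that the exact recovery threshold stays near $\sqrt{n/m}$ when $\rho$ is at least the maximum degree $d$, although clusters aligned with a dendrogram can be localized at lower SNR. They asked for a setting of intermediate generality in which the benefit of structure can be characterized.

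We answer this question for exact recovery. The setting is a single submodular constraint, a notion of structure that Bach [8] used to design sparsity-inducing norms. For every such class, one geometric quantity $\Lambda$ gives both a necessary and a sufficient condition, with the same $\rho$ in both.

| Class | Critical $m\mu^2/\sigma^2$, up to logarithms | Reference |
|---|---|---|
| Undirected cuts, $\rho\ge d$ | $n$ | [1] |
| Rooted $k$-vertex subtrees of a binary tree | $k$ | [6] |
| Undirected cuts, any weights and any $\rho$ | $H+1/\delta$ (Section 2.2) | Proposition 3 |
| Ancestor-closed sets in any acyclic digraph | largest number of one-vertex moves | Corollary 4 |
| Any submodular constraint | $\Lambda$ | Theorems 1 and 2 |

*Table 1: Thresholds for adaptive structured sensing.*

The closest general results concern noiseless queries to single vertices. There, the analogue of $\Lambda$ is the teaching dimension [10]. Hegedűs [11] showed that an extended version of it determines query complexity up to a factor $\log|\mathcal C|$, where $\mathcal C$ is the class. For our classes that factor can be polynomial in $n$, and the main work here is to avoid it. Linial and Saks [12] studied such queries for ideals of a poset, and Guillory and Bilmes [9] bounded the prediction error of label selection under symmetric submodular structure.

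Our proofs borrow the convexity of the Lovász extension [14], uncrossing in the style of Gomory and Hu [15], and the disjointness of minimal small cuts [16].

## 2 Main Results

A function $F:2^V\to\mathbb Z\cup\{+\infty\}$ is *submodular* if

$$F(A\cap B)+F(A\cup B)\le F(A)+F(B)\quad\text{for all }A,B.$$

Examples include the number of edges, arcs or hyperedges leaving a set, the number of its outside neighbors, and the number of groups it meets in an overlapping group model. Sums of these are submodular too. Infinite values can enforce rules of the form "if $u$ is active, so is $v$."

Fix an integer $\rho$ and let
$$\mathcal C=\{C\subseteq V:F(C)\le\rho\}.$$
We call its members *feasible* and assume there are at least two. For weights $w\in\mathbb R_{\ge0}^V$, write $w(S)=\sum_{u\in S}w_u$.

**Definition.** The *verification energy* of $\mathcal C$ is
$$\Lambda=\max_{B\in\mathcal C}\ \min\big\{\|w\|^2:\ w\ge0,\ \ w(C\triangle B)\ge1\text{ for all }C\in\mathcal C\setminus\{B\}\big\}.$$
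We write $w_B$ for the minimizing weights at $B$.

The inner minimum is a discrete modulus, the reciprocal of an extremal length [13]. It is the energy of a single measurement that separates $B$ from every other feasible cluster by a unit margin. By the separating hyperplane theorem,
$$\Lambda=\Delta^{-2},\qquad \Delta=\min_{B\in\mathcal C}\operatorname{dist}\big(\mathbf 1_B,\ \operatorname{conv}\{\mathbf 1_C:C\in\mathcal C\setminus\{B\}\}\big).$$

### 2.1 Universal Guarantees

**Theorem 1.** *There is an absolute constant $c$ such that, for every submodular $F$ and every $\rho$, if*
$$\frac{\mu}{\sigma}\ \ge\ c\,\log^3(2n)\sqrt{\frac{\Lambda}{m}\,\log(2+\rho-\min F)},$$
*then a randomized adaptive procedure with budget $m$ recovers each $C^\star\in\mathcal C$ exactly with probability at least $1-n^{-10}$.*

The converse is a standard change-of-measure argument and holds for any class.

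**Theorem 2.** *If $\mu/\sigma<\frac23\sqrt{\Lambda/m}$, then no adaptive procedure recovers every $C^\star\in\mathcal C$ with probability at least $2/3$.*

When $\rho-\min F$ is polynomial in $n$, the two bounds differ by a polylogarithmic factor.

### 2.2 Graph-Specific Guarantees

Let $F$ be the cut function of an undirected graph with nonnegative rational weights. Call the inclusion-minimal nonempty feasible sets *cores*, and put
$$H=\sum_{\text{cores }S}\frac1{|S|},\qquad \delta=\min_{C\ne C'\in\mathcal C}|C\triangle C'|.$$

**Proposition 3.** *For every such graph and every $\rho\ge0$,*
$$\max\{H,1/\delta\}\le\Lambda\le H+2/\delta .$$
*A polynomial-time procedure recovers $C^\star$ with probability at least $1-n^{-10}$ whenever $\mu/\sigma\ge c\log(2n)\sqrt{\Lambda/m}$.*

When $\rho\ge d$ in an unweighted graph, the cores are the singletons and $H=n$. This is the regime settled in [1], with better logarithmic factors.

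**Corollary 4.** *Let $\mathcal C$ consist of the ancestor-closed sets of size at most $k$ in a directed acyclic graph, where $1\le k\le n$. Then Theorems 1 and 2 hold with*
$$\Lambda=\max_{B\in\mathcal C}\big|\{u:B\triangle\{u\}\in\mathcal C\}\big|.$$

### 2.3 Constructing the Procedure

The procedure behind Theorem 1 rests on three ideas.

First, suppose the cluster is *light*, meaning that it uses only a small share of the slack $\rho-\min F$. Level sets of the posterior can then be combined into feasible sets. These yield a batch of measurements, of energy at most $\Lambda$, that reduces the uncertainty about *every* vertex by a constant factor. So $O(\log n)$ batches suffice, however large the class is.

Second, to *pin* a vertex is to determine whether it lies in $C^\star$. Pinning preserves submodularity and can only raise the minimum of $F$. For a general cluster we repeatedly find pins that use up a $1/O(\log n)$ share of the remaining slack.

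Third, pins cannot simply be read off. When $\mu=\sigma$, reading one vertex costs unit energy, while $\Lambda$ can be as small as $1/n$. We obtain pins by uncrossing the cluster with sets of small cost.

> **Algorithm 1: Exact recovery.** Repeat the following *epoch* until all vertices are pinned.
>
> 1. Let the working problem consist of all sets that agree with the pins.
> 2. Find pins that exclude every low-cost set that is very small or very large (Lemma 11).
> 3. If a low-cost set survives, it is roughly balanced. Pin its smaller side (Lemma 9).
> 4. Steps 2 and 3 may instead produce a subproblem of at most half the size. If so, make it the working problem.
> 5. Return to step 2 until the minimum of $F$ in the working problem has risen by the required amount, or no free vertex remains.

## 3 Examples

**Communities.** Take $n/k$ disjoint cliques of size $k$, with at most $\rho<k-1$ edges leaving each. No feasible set splits a clique, so the cores are the cliques and $\Lambda\asymp n/k^2$. The best-case rate $\frac1k\sqrt{n/m}$ of [1] is therefore the minimax threshold on these graphs, up to logarithms.

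**Adaptivity is essential.** On a path with $\rho=1$, Proposition 3 gives $\Lambda\le4$. But every vertex is the difference of two feasible sets. A passive design must spend constant energy on each vertex, so it needs $m\mu^2/\sigma^2=\Omega(n)$.

**The theorem fails for two constraints.** The class of singletons is defined by $|C|\le1$ and $-|C|\le-1$. It has $\Lambda\le1$, yet recovery requires $m\mu^2/\sigma^2=\Omega(n)$ [3].

## 4 Conclusion

Under one submodular constraint, structure helps exact localization as much as it helps verification, up to logarithms. Several questions remain. The general procedure uses posterior computations and a minimax argument, and we have not shown that it can be made efficient. We have not optimized the logarithms, and we do not know whether the dependence on $\rho-\min F$ is needed. Approximate recovery, which can be much cheaper, is not characterized here.

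## A Proof of Theorem 2

In all appendices we rescale so that $\mu=\sigma=1$, and we write $L=\log_2(2n)$.

Suppose a procedure succeeds with probability $2/3$ on every feasible set. Fix $B\in\mathcal C$ and let $e_u=\mathbb E_B\sum_ia_{i,u}^2$, so that $\sum_ue_u\le m$. For feasible $C\ne B$, the laws of the observations under $B$ and $C$ are at total variation distance at least $1/3$. Pinsker's inequality, the chain rule and Minkowski's inequality give
$$\frac29\le \mathrm{KL}(\mathbb P_B\|\mathbb P_C)=\frac12\,\mathbb E_B\sum_i\langle a_i,\mathbf 1_C-\mathbf 1_B\rangle^2\le\frac12\Big(\sum_{u\in C\triangle B}\sqrt{e_u}\Big)^2 .$$
Hence $w_u=\frac32\sqrt{e_u}$ satisfies the constraints at $B$, and $\Lambda\le\frac94m$. ∎

## B Proofs of Proposition 3 and Corollary 4

**The value of $\Lambda$.** Cut functions satisfy $F(A\setminus B)+F(B\setminus A)\le F(A)+F(B)$. Therefore:

$(*)$ If feasible sets $A,B$ are not nested, then $A\setminus B$ or $B\setminus A$ is a nonempty feasible set, and so contains a core.

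In particular, the cores are disjoint. Cauchy–Schwarz on each core gives $\|w_\emptyset\|^2\ge H$. Applied to a closest pair, it gives $\Lambda\ge1/\delta$.

For feasible $B$, let $\mathcal K_B$ be the family of feasible $C$ such that $C\triangle B$ contains no core. By $(*)$, each such $C$ is nested with $B$. Again by $(*)$, any two on the same side of $B$ are nested. So $\mathcal K_B$ is a chain.

Put weight $1/|S|$ on the vertices of each core $S$. Do the same for the differences $S$ between $B$ and its at most two neighbors in $\mathcal K_B$, taking the larger weight on overlaps. These weights satisfy the constraints at $B$, and their squared norm is at most $H+2/\delta$.

**The procedure.** If $T$ is a nonempty proper subset of a core $S$, the weight between $T$ and $S\setminus T$ is
$$\tfrac12\big(F(T)+F(S\setminus T)-F(S)\big)>\rho/2.$$
So $C^\star$ splits at most one core. If it splits $S$, then $S\cap C^\star$ and $S\setminus C^\star$ are infeasible. Submodularity and the inequality preceding $(*)$ then show that $C^\star\cup S$ and $C^\star\setminus S$ are feasible.

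Estimate the activated fraction of every core to within less than $1/2$, using energy $O(HL)$, and round to $0$ or $1$. Let $B$ have these labels on the cores and agree with $C^\star$ elsewhere. By the preceding paragraph $B$ is feasible.

The feasible sets with these core labels form a chain. Its successive differences avoid the cores, have size at least $\delta$, and lie entirely inside or entirely outside $C^\star$. Binary search therefore finds $B$ with energy $O(L^2/\delta)$.

Finally, $C^\star$ differs from $B$ by a proper subset of one core. The feasible sets with this property form a subchain of $\mathcal K_B$, and a second binary search finds $C^\star$. The total energy is $O(\Lambda L^2)$.

For the running time, the feasible sets with prescribed values on given vertices can be listed with polynomial delay, by branching on vertices and pruning with minimum cuts. This lists both chains; for the second, try each core and each choice of an unchanged vertex in it. It also decides whether a given set has a nonempty feasible subset. Deleting vertices while this remains true produces a core, and repeating on the remaining vertices produces all of them. ∎

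**Proof of Corollary 4.** Let $F(C)=|C|$ on ancestor-closed sets and $+\infty$ elsewhere. This function is submodular. Let $N$ be the set of $u$ for which $B\triangle\{u\}$ is feasible. The constraints at $B$ force $w\ge\mathbf 1_N$.

Conversely, let $C\ne B$ be feasible. If $B\setminus C\ne\emptyset$, its last vertex in a topological order can be removed from $B$. Otherwise the first vertex of $C\setminus B$ can be added to $B$. So $N$ meets $C\triangle B$, and $w_B=\mathbf 1_N$. ∎

## C Proof of Theorem 1

**Intervals.** An *interval* is a family $I=\{P\cup Z:Z\subseteq U\}$ with $P\cap U=\emptyset$. The vertices of $U$ are *free*. We suppress $P$, identify members of $I$ with subsets of $U$, and write $[A,B]=\{Z:A\subseteq Z\subseteq B\}$ for subintervals.

The *target* of $I$ is the member $X$ that agrees with $C^\star$ on $U$. Measurements supported on $U$ are measurements of $X$. Complementation in $U$ preserves submodularity and symmetric differences, so every lemma below has a mirror image.

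**Tests.** "With high probability" (w.h.p.) means with failure probability at most $(2n)^{-20}$. Given $A,S\subseteq U$ and $w\ge0$ with $\|w\|^2\le81\Lambda$, the quantity $w((X\triangle A)\cap S)$ is affine in $\mathbf 1_X$. One measurement of energy $O(\Lambda L)$ estimates it to within less than $1/2$ w.h.p. The test *fires* if the estimate exceeds $1/2$.

We assume that all tests are accurate and take a union bound at the end. A test then fires when its value is at least $1$ and is silent when its value is $0$. In particular, if $A$ and $X$ are both feasible, the test with $w_A$ decides whether $X=A$.

**Level sets.** If $g$ is submodular and $Z$ is a random set, then [14]
$$\int_0^1 g\big(\{u:\mathbb P(u\in Z)\ge\theta\}\big)\,d\theta\le\mathbb E\,g(Z).\tag{1}$$
Infinite values are allowed. Indeed, among the laws with the same marginals and no larger $\mathbb Eg$, one maximizing $\mathbb E|Z|^2$ is supported on a chain, by uncrossing.

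**Parameters.** In Sections C.1–C.4, fix an interval $I$ with a feasible target, and let $g=F-\min_IF\ge0$. Both $g(A\cup B)$ and $g(A\cap B)$ are at most $g(A)+g(B)$. Fix $r>0$ such that
$$g(Z)\le r/2\ \Longrightarrow\ Z\text{ is feasible}.\tag{2}$$
Let $\kappa=2\cdot10^{-4}$, and choose an integer $R=O(L)$ with $2n(1-\kappa)^R\le(2n)^{-20}$. Put
$$\ell=\frac r{140L},\qquad \Gamma=\frac{\ell}{2L},\qquad \gamma=\frac{\Gamma}{4R}.$$
A set is *light* if $g\le\ell$.

### C.1 Sensing with Posterior Level Sets

The *affinity* of two laws is $\int\sqrt{dP\,dQ}$.

**Lemma 5.** *Let $X$ have law $\pi$, and let $E_v$ be finitely many events about $X$, each of positive probability. Suppose sets $B$ and $D_v\not\subseteq B$ satisfy:*

- *$g(B)\le10\ell$ and $g(D_v)\le10\ell$;*
- *$\pi(u\in X\mid E_v)\ge0.9$ and $\pi(u\in X)\le3/4$ for all $u\in D_v\setminus B$.*

*Then there is one batch of measurements, of energy at most $\Lambda$, whose laws under $\pi$ and under $\pi(\cdot\mid E_v)$ have affinity at most $1-\kappa$ for every $v$.*

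*Proof.* We choose disjoint blocks greedily. If some $D_v$ meets no chosen block, start from $T=D_v\setminus B$. While some $D_{v'}$ has $0<|T\cap D_{v'}|<0.9|T|$, replace $T$ by $T\cap D_{v'}$. Then add $T$ as a block. At the end, every $D_v$ meets some block and hence contains at least $90\%$ of it.

Each $B\cup T$ is formed by unions and intersections from at most $2+\log_{10/9}n\le7L$ of the given sets. So $g(B\cup T)\le70L\ell=r/2$, and both $B$ and $B\cup T$ are feasible. Thus $w_B(T)\ge1$, and Cauchy–Schwarz gives $\sum_T1/|T|\le\Lambda$. Measure with $\mathbf 1_T/|T|$ for every block $T$.

Fix $v$, and let $Y$ be the observation on a block that $D_v$ meets. Let $p$ and $q$ be its densities under $\pi$ and $\pi(\cdot\mid E_v)$. Their means are at most $0.75$ and at least $0.81$, and both second moments are at most $2$. By Cauchy–Schwarz,
$$0.06^2\le\int y^2(\sqrt p+\sqrt q)^2\int(\sqrt p-\sqrt q)^2\le16\Big(1-\int\sqrt{pq}\Big).$$
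So the affinity is at most $1-\kappa$. Including the other observations can only lower it. ∎

We prove the next two lemmas for an arbitrary prior on $X$, with failure probability at most $n(1-\kappa)^R$. This suffices. The vectors of failure probabilities of randomized procedures form a convex subset of a finite-dimensional space. The minimax theorem therefore gives one procedure with at most twice that failure probability for every $X$ under consideration. The bounds on energy and on the cost of the output hold for all observations.

**Lemma 6.** *On any subinterval of $I$ containing a light set, a procedure of energy $O(\Lambda L)$ outputs a light set. If the target is light, the output equals it w.h.p.*

*Proof.* Take a prior on light sets. Let $\pi$ be the current posterior, $p_v=\pi(v\in X)$ and $q_v=\min(p_v,1-p_v)$.

By (1), some $B=\{u:p_u\ge\theta\}$ with $\theta\in(\frac12,\frac34]$ has $g(B)\le4\ell$. For each $v$ with $0<p_v\le\frac12$, let $E_v=\{v\in X\}$. By (1) again, some $D_v=\{u:\pi(u\in X\mid E_v)\ge\theta_v\}$ with $\theta_v\in[0.9,1]$ has $g(D_v)\le10\ell$. Moreover $v\in D_v\setminus B$.

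Run the batch of Lemma 5, and its mirror image for the vertices with $\frac12<p_v<1$. By Bayes' rule, $\mathbb E\sqrt{\pi(E_v\mid\text{batch})}$ equals $\sqrt{\pi(E_v)}$ times the affinity. So the expectation of $\sum_v\sqrt{q_v}$ contracts by a factor $1-\kappa$.

After $R$ rounds, rounding the marginals errs with probability at most $\mathbb E\sum_vq_v\le n(1-\kappa)^R$. If the rounded set is not light, output any light set. ∎

Now let $h\ge g$ be submodular with $\min h<\gamma$. Call $Z$ *cheap* if $h(Z)<\gamma$, and let $K(X)$ be the union of the cheap subsets of $X$. Say that $W$ *obstructs* $X$ if no cheap subset of $X$ contains $X\cap W$. This property persists when $W$ grows.

**Lemma 7.** *A procedure of energy $O(\Lambda L)$ outputs $W$ with $h(W)\le\Gamma$ such that, for every target $X$, w.h.p. either $W$ obstructs $X$ or $K(X)\subseteq W$.*

*Proof.* Start with any cheap $W$. Let $N$ be the event that the current $W$ does not obstruct $X$, and let $E_v=\{v\in K(X)\}$. Writing $\mathbb P$ for the current posterior, define
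$$\Phi=\sum_{v\notin W}\sqrt{\mathbb P(N)\,\mathbb P(N\cap E_v)} .$$
This is at most $n$, and it bounds the posterior probability of failure. Stop if $\mathbb P(N)=0$. Otherwise let $\pi=\mathbb P(\cdot\mid N)$.

Let $A$ be the set of vertices $u$ that lie in some cheap set and have $\pi(u\in X)>3/4$. Call $A'\subseteq A$ *safe* if it obstructs $X$ with $\pi$-probability at most $1/4$. The empty set is safe.

Every safe $A'$ is contained in a set $B$ with $h(B)\le2\gamma$. To see this, choose a cheap $Z(X)\subseteq X$ that contains $X\cap A'$ whenever possible. Each $u\in A'$ lies in $Z(X)$ with probability above $1/2$, so (1) provides $B$ at a level $\theta\le1/2$.

*Case 1: $A$ is not safe.* There are a safe $A'$ and $u\in A$ with $A'\cup\{u\}$ not safe. Add to $W$ the set $B$ for $A'$ and a cheap set containing $u$. This multiplies $\mathbb P(N)$ by at most $3/4$, and hence $\Phi$ by at most $\sqrt{3/4}$.

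*Case 2: $A$ is safe.* Add its set $B$ to $W$. Consider each $v$ outside the new $W$ with $\pi(E_v)>0$. On $E_v$, choose a cheap subset of $X$ containing $v$. Applying (1) to its conditional law gives $D_v\ni v$ with $h(D_v)\le10\gamma$ and $\pi(u\in X\mid E_v)\ge0.9$ for $u\in D_v$.

Every vertex of $D_v$ lies in a cheap set. Since $B\supseteq A$, those outside $B$ have $\pi(u\in X)\le3/4$. Run the batch of Lemma 5. With the old event $N$, Bayes' rule shows that the expectation of each remaining term of $\Phi$ is multiplied by the corresponding affinity. Updating $N$ only decreases $\Phi$.

In either case $\Phi$ contracts by $1-\kappa$ in expectation, and $h(W)$ grows by at most $3\gamma$. After $R$ rounds, $h(W)\le(3R+1)\gamma\le\Gamma$. ∎

### C.2 Splitting along a Set of Small Cost

We will need to check an estimate that is not itself feasible.

**Lemma 8.** *Let $A\subseteq U$ be infeasible and let $W\subseteq U$. Let $\mathcal F_1$ and $\mathcal F_2$ be the families of feasible sets that differ from $A$ only inside $W$ and only outside $W$, respectively. For at least one $i$, there is $w\ge0$ with $\|w\|^2\le81\Lambda$ and $w(Z\triangle A)\ge1$ for all $Z\in\mathcal F_i$.*

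*Proof.* Suppose not, and let $\varepsilon=1/(9\sqrt\Lambda)$. By the separating hyperplane theorem, there are independent random sets $Z_i\in\mathcal F_i$ with $\|\mathbb E\mathbf 1_{Z_i\triangle A}\|<\varepsilon$.

We have $Z_1\cap Z_2\subseteq A\subseteq Z_1\cup Z_2$, and at least one of these two sets is feasible. By symmetry, assume the union is feasible with probability at least $1/2$. Conditioning on this event gives a random feasible set $A\cup S$, with $S$ disjoint from $A$ and $\|\mathbb E\mathbf 1_S\|\le4\varepsilon$. An independent copy $S'$ satisfies $\mathbb E|S\cap S'|\le16\varepsilon^2$. So we can fix $S$ such that $|S\cap S'|\le64\varepsilon^2$ with probability at least $3/4$ over $S'$.

We claim that some feasible $M$ has $|M\triangle A|\le64\varepsilon^2$. Otherwise, on the event just described, $A\cup(S\cap S')$ is infeasible. Then $S'\not\subseteq S$, and $A\cup S\cup S'$ is feasible by submodularity. This gives the contradiction
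$$\tfrac34\le\mathbb E\,w_{A\cup S}(S')\le4\varepsilon\sqrt\Lambda=\tfrac49 .$$

Since $M\ne A$, it lies outside one of the two families, say $\mathcal F_i$. Then
$$1\le\mathbb E\,w_M(Z_i\triangle M)\le w_M(M\triangle A)+\mathbb E\,w_M(Z_i\triangle A)<(8\varepsilon+\varepsilon)\sqrt\Lambda=1,$$
which is impossible. ∎

**Lemma 9.** *Let $g(W)\le\Gamma$, and let $S\in\{W,U\setminus W\}$ have $|S|\le|U|/2$. With energy $O(\Lambda L)$, w.h.p. we can do one of the following:*

1. *pin $S$;*
2. *pin $U\setminus S$;*
3. *certify that, of the intervals $[\emptyset,W]$ and $[W,U]$, the one with free set $S$ has a target that is feasible and not light.*

We call outcomes 2 and 3 *descents*. Each produces an interval with free set $S$ and a feasible target.

*Proof.* The two targets satisfy $g(X\cap W)+g(X\cup W)\le g(X)+\Gamma$. Since $X$ is feasible and $\Gamma\le\ell$:

$(**)$ If one target is not light, the other is feasible.

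Run Lemma 6 on both intervals. W.h.p., an estimate can be wrong only if its target is not light. Test each estimate against its target, using the weights of that estimate. We show how to determine exactly which estimates are wrong.

If a test fires, that estimate is wrong. By $(**)$ the other target is feasible, so the other test is decisive.

If neither test fires, a wrong estimate must have an infeasible target. By $(**)$ the other target is then light, and its estimate is right. So at most one estimate is wrong. Let $A$ agree with the first estimate on $W$ and with the second on $U\setminus W$. If $A$ is feasible, test each side with $w_A$. If $A$ is infeasible, exactly one side is wrong, and the weights of Lemma 8 tell us which.

If the estimate on $S$ is right, we have outcome 1. If only the other is right, we have outcome 2. If both are wrong, neither target is light, and $(**)$ gives outcome 3. ∎

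### C.3 Finding One Activated Vertex

**Lemma 10.** *In any interval where $\emptyset$ and the target $X\ne\emptyset$ are both feasible, $O(L^2)$ tests find a vertex of $X$.*

*Proof.* We describe a step of $O(L)$ tests. It either outputs a free vertex, or moves to a subinterval with feasible bottom and a nonempty free set of at most half the size. In the subinterval, either the hypothesis holds again or every free vertex lies in $X$. In the latter case any later output is correct.

Set $U_0=U$. While $|U_j|>|U|/2$ and $U_j$ has a feasible nonempty proper subset, let $W_j$ minimize $F$ over its nonempty proper subsets. Let $T_j$ be the smaller of $W_j$ and $U_j\setminus W_j$, and set $U_{j+1}=U_j\setminus T_j$. This construction uses no measurements and ends at some $U_q$.

*Testing whether $X\subseteq U_j$.* Test $w_\emptyset(X\setminus U_j)$. Also test $w_{W_t}(X\setminus W_t)$, where $t<j$ is the last index with $U_{t+1}=W_t$, if there is one. Both tests are silent if $X\subseteq U_j$.

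We claim that one of them fires if $X\not\subseteq U_j$ and $U_j\not\subseteq X$. If $X\cap U_j=\emptyset$, the first fires because $X$ is feasible. Otherwise let $i<j$ be the first index with $X\cap T_i\ne\emptyset$, so that $X\subseteq U_i$.

- If $T_i=W_i$, then $X\cup W_i$ misses a vertex of $U_j$, so $F(X\cup W_i)\ge F(W_i)$. Hence $X\cap W_i$ is a nonempty feasible subset of $X\setminus U_j$, and the first test fires.
- If $U_{i+1}=W_i$, then $t\ge i$, so $X$ meets both $W_t$ and its complement. Since $F(X\cap W_t)\ge F(W_t)$, the set $X\cup W_t$ is feasible, and the second test fires.

Thus silence at $j$ implies $X\subseteq U_j$ or $U_j\subseteq X$.

*The step.* Suppose index $q$ is silent. If $|U_q|\le|U|/2$, move to $[\emptyset,U_q]$. Otherwise $U_q$ has no feasible nonempty proper subset, so $U_q\subseteq X$, and we output any of its vertices.

If $q$ fires, binary search finds a silent index $i$ such that $i+1$ fires. Everything below stays within $U_i$, so there is nothing to prove if $U_i\subseteq X$. We may therefore assume that $X\subseteq U_i$ and $X\cap T_i\neq\emptyset$. Write $W=W_i$. By its minimality:

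- $X\cap W$ is feasible unless $X\cup W=U_i$;
- $X\cup W$ is feasible unless $X\cap W=\emptyset$.

Test $w_\emptyset(X\cap W)$.

If this test fires, then $X\cup W$ is feasible, so we can decide whether it equals $U_i$. (It cannot if $U_i$ is infeasible; otherwise use $w_{U_i}$.) If it does, output a vertex of $U_i\setminus W$. If it does not, both $X\cap W$ and $X\cup W$ are feasible. Move to whichever of $[\emptyset,W]$ and $[W,U_i]$ has free set $T_i$.

If the test is silent, then $X\cap W=\emptyset$ or $X\cup W=U_i$. When $T_i=W$, only the latter is possible, and we output a vertex of $U_i\setminus W$. Otherwise $X\subseteq T_i$ or $T_i\subseteq X$, and we move to $[\emptyset,T_i]$. ∎

### C.4 Raising the Minimum

**Lemma 11.** *Let $U\neq\emptyset$ and $h(Z)=g(Z)+2\Gamma|Z|/|U|$. With energy $O(\Lambda L^3)$, w.h.p. we obtain either a descent, or pins such that every $Z\subseteq U$ agreeing with them has $h(Z)\ge\gamma$.*

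*Proof.* We may assume $\min h<\gamma$. A set $W$ with $h(W)\le\Gamma$ has $|W|\le|U|/2$, so Lemma 9 either pins it or gives a descent. We stop if a descent occurs.

If $W$ minimizes $h$ among the supersets of some set, then $h(Z\cup W)\ge h(W)$ for all $Z$. Submodularity gives $h(Z)\ge h(Z\cap W)$. So once $W$ is pinned,
$$h(Z)\ge h(X\cap W)\quad\text{for every }Z\text{ agreeing with the pins}.\tag{3}$$

Let $W_0$ be the output of Lemma 7. Let $W$ minimize $h$ among its supersets, and pin $W$. If $P=X\cap W$ has $h(P)\ge\gamma$, we are done by (3). Otherwise $P$ is a cheap subset of $X$ containing $X\cap W_0$. So $W_0$ does not obstruct $X$, and therefore $K(X)\subseteq W$.

The set $P$ is feasible by (2). Test whether $X=P$. If so, we have pinned all of $U$, which we count as a descent of type 2. Otherwise, Lemma 10 on $[P,P\cup(U\setminus W)]$ finds and pins a vertex $u\in X\setminus K(X)$.

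Let $W'$ minimize $h$ among the sets containing $u$. If $h(W')\ge\gamma$, the pin at $u$ suffices. Otherwise pin $W'$. The set $X\cap W'$ contains $u\notin K(X)$, so it is not cheap, and (3) applied to $W'$ finishes the proof. ∎

### C.5 Recovering $C^\star$

At the start of an epoch, let $I_0$ be the interval of all sets agreeing with the pins. Put
$$f_0=\min_{I_0}F,\qquad r=\rho+\tfrac12-f_0 .$$
Since $C^\star\in I_0$, we have $r\ge\frac12$. Define $\ell,\Gamma,\gamma$ from this $r$, and keep them fixed throughout the epoch.

We maintain a working interval $I\subseteq I_0$, initially $I_0$. We run *phases* while $I$ has a free vertex and $\min_IF<f_0+\ell$. Condition (2) then holds, because $\ell\le r/2$ and $F$ is integer-valued.

**One phase.** Apply Lemma 11 and its mirror image, both on the current $I$. If a descent occurs at any point of the phase, pass to the resulting interval, forget the other pins of this phase, and end it. Otherwise every $Z$ agreeing with the new pins satisfies
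$$g(Z)+\frac{2\Gamma}{|U|}\min\{|Z|,|U\setminus Z|\}\ge\gamma .$$
If some such $Z$ has $g(Z)<\gamma/2$, its smaller side has more than $|U|/(16R)$ vertices, and we apply Lemma 9 to that side. Finally, restrict $I$ to the new pins.

Each phase thus halves the free set, shrinks it by a factor $1-1/(16R)$, or raises $\min_IF$ by at least $\gamma/2$. Since $\ell/\gamma=8LR$, an epoch has $O(L^2)$ phases and uses energy $O(\Lambda L^5)$.

**One epoch.** Let $j\le L$ be the number of descents of type 3 so far in the epoch. Two invariants hold.

(a) The target of $I$ is feasible. It equals $C^\star$ if $j=0$, and it has $F>f_0+\ell$ if $j\ge1$.

(b) If $Z\subseteq V$ agrees with all pins, and $Z'\in I$ agrees with $Z$ on the free vertices, then $F(Z')\le F(Z)+j\Gamma$.

Pinning changes neither the target nor $Z'$, so it preserves both invariants. A descent of type 3 preserves (a) by Lemma 9. It replaces $Z'$ by $Z'\cap W$ or $Z'\cup W$, which raises $F$ by at most $g(W)\le\Gamma$, so it preserves (b).

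If the epoch ends with no free vertex and $j=0$, we have found $C^\star$. Otherwise the stopping rule and (a) give $\min_IF\ge f_0+\ell$. By (b), every set agreeing with the pins then has
$$F\ge f_0+\ell-L\Gamma=f_0+\ell/2 .$$
So the next epoch starts with $r$ multiplied by at most $1-1/(280L)$.

**Total cost.** Initially $r=\rho-\min F+\frac12$, and always $r\ge\frac12$. There are therefore $O(L\log(2+\rho-\min F))$ epochs, and the total energy is
$$O\big(\Lambda L^6\log(2+\rho-\min F)\big).$$

Every epoch pins a new vertex and every phase removes a free vertex, so there are at most $n^2$ phases. Each makes $O(L^2)$ tests and a bounded number of calls to Lemmas 6 and 7, using fresh randomness. A union bound gives failure probability at most $n^{-10}$. Halting before the stated energy would be exceeded enforces the budget on every outcome. ∎

## References

1. A. Krishnamurthy, J. Sharpnack and A. Singh. Recovering graph-structured activations using adaptive compressive measurements. arXiv:1305.0213, 2013.
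2. E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. arXiv:1111.4646, 2011.
3. M. Davenport and E. Arias-Castro. Compressive binary search. *ISIT*, 2012.
4. M. Malloy and R. Nowak. Near-optimal adaptive compressed sensing. arXiv:1306.6239, 2013.
5. S. Balakrishnan, M. Kolar, A. Rinaldo and A. Singh. Recovering block-structured activations using compressive measurements. arXiv:1209.3431, 2012.
6. A. Soni and J. Haupt. On the fundamental limits of recovering tree sparse vectors from noisy linear measurements. arXiv:1306.4391, 2013.
7. R. Castro and E. Tánczos. Adaptive compressed sensing for support recovery of structured sparse sets. arXiv:1410.4593, 2014.
8. F. Bach. Structured sparsity-inducing norms through submodular functions. *NIPS*, 2010.
9. A. Guillory and J. Bilmes. Active semi-supervised learning using submodular functions. *UAI*, 2011.
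10. S. Goldman and M. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.*, 1995.
11. T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
12. N. Linial and M. Saks. Searching ordered structures. *J. Algorithms*, 1985.
13. R. Duffin. The extremal length of a network. *J. Math. Anal. Appl.*, 1962.
14. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
15. R. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 1961.
16. H. Nagamochi and T. Ibaraki. *Algorithmic Aspects of Graph Connectivity*. Cambridge University Press, 2008.
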